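\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Muon}{\textsf{Muon}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mC}{\bm{C}}
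\newcommand{\mE}{\bm{E}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mS}{\bm{S}}
\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\NN}{\mathsf{N}}

\title{\bf Muon with Time-Varying Inexact Polar Decomposition:\\
Lower Bounds and a Heavy-Tailed Zoutendijk Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent guarantees for \Muon{} describe its approximate polar step by an alignment loss $\gamma_k$ and a norm excess $\nu_k$, and require uniform bounds on both. We determine how far these guarantees can be improved, for smooth non-convex objectives and gradient noise with a finite moment of order $\alpha\in(1,2]$. We allow all predetermined step sizes and linear momentum rules, and take the worst polar oracle with the prescribed errors. One functional of the ratios $\theta_k=(1-\gamma_k)/(1+\nu_k)$ decides, up to constant factors, whether a small accuracy $\eps$ can be reached. Without noise it is Zoutendijk's sum $\sum_k\theta_k^2$. The lower bound requires $\theta_k\le\bar\theta<1$ and a smaller matrix dimension $d_0$ above a constant depending on $\bar\theta$; for $\bar\theta=1/5$, matrices of size $4\times4$ suffice. With constant $\theta$ and additive noise, the optimal number of iterations has order $(\sqrt{d_0}/(\theta\eps))^{(3\alpha-2)/(\alpha-1)}$ as $\eps\to0$. The known upper bound is therefore sharp in the polar error and the dimension, as well as in $\eps$. For $d_0\ge4$ we also characterize the infinite error sequences under which some schedule guarantees $\liminf_k\E\|\nabla f(\mX_k)\|_F=0$. For nonincreasing $\theta_k$, the condition is $\sum_k\theta_k^{(3\alpha-2)/(\alpha-1)}=\infty$.
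\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

\Muon{} \citep{jordan} trains a weight matrix by stepping along an approximation to the polar factor of its momentum. For the problem $\min_{\mX\in\R^{m\times n}}f(\mX)$, the version with Nesterov momentum and iteration-dependent parameters is
\begin{equation}\label{eq:muon}
\begin{aligned}
\mG_k&=\frac1B\sum_{i=1}^B\mG_k^i, &\qquad \mC_k&=\beta_k\mC_{k-1}+\mG_k,\\
\mM_k&=\beta_k\mC_k+\mG_k, &\qquad \mX_{k+1}&=\mX_k-\eta_k\gT_k(\mM_k).
\end{aligned}
\end{equation}
Here $\mC_{-1}=\bm0$, the $\mG_k^i$ are stochastic gradients at $\mX_k$, and $\gT_k$ is the routine that approximates the polar factor.

\citet{choudhury} analyze \eqref{eq:muon} without fixing the routine. They ask only that $\gT_k(\mM)$ retain, in expectation, a fraction $1-\gamma_k$ of the optimal inner product with $\mM$, and that its operator norm be at most $1+\nu_k$ in root mean square. For noise with a finite $\alpha$-th moment, their Theorem~3.5 reaches an $\eps$-stationary point in $\mathcal O(\eps^{-(3\alpha-2)/(\alpha-1)})$ iterations, provided that $\sup_k\gamma_k<1$ and $\sup_k\nu_k<\infty$.

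The exponent of $\eps$ agrees with known lower bounds, but those bounds leave two questions open. The first concerns the factor in front. It grows polynomially in $1/(1-\gamma)$ and in $d_0=\min\{m,n\}$, and the alignment constants certified by \citet{choudhury} are as small as $1-\gamma=d_0^{-3/2}$. Is this growth real? The second concerns uniformity. They point out that $\gamma_k<1$ for each $k$ is not enough for a rate. Which error sequences are enough?

With exact gradients, the second question has a classical answer. A line-search method approaches stationarity whenever the squared cosines between its directions and the negative gradients have a divergent sum \citep{zoutendijk,nocedal}. We show that noise changes this condition for \Muon. A step with alignment $\theta$ can lower the objective by an amount of order $\theta^2$, but only if it is preceded by about $\theta^{-\alpha/(\alpha-1)}$ fresh samples. No predetermined choice of step sizes and momentum weights avoids this cost. Table~\ref{tab:comparison} compares the result with earlier ones.

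\begin{table}[ht]
\centering\small
\caption{Guarantees and lower bounds for \Muon. The lower bound in the last row assumes $\theta_k\le\bar\theta<1$, $d_0\ge d_\star(\bar\theta)$ and small $\eps$; see Theorem~\ref{thm:lower}.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
\textbf{Paper}&\textbf{Bound}&\textbf{Polar error in the bound}&\textbf{Lower bound covers}\\
\midrule
\citet{shulgin}&upper&additive&---\\
\citet{choudhury}&upper&$\sup\gamma_k$, $\sup\nu_k$&---\\
\citet{free}&both&none&first-order methods\\
\citet{zhanglin}&both&none&first-order methods\\
\citet{tao}&both&none&\Muon, constant $\eta,\beta$\\
\textbf{This paper}&both&sequences $\gamma_k,\nu_k$&\Muon, all linear schedules\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Contributions.} Write $\theta_k=(1-\gamma_k)/(1+\nu_k)$ and $r=(3\alpha-2)/(\alpha-1)$.
\begin{itemize}
\item \textit{A guarantee for arbitrary error sequences.} We define a Zoutendijk sum for heavy-tailed noise (Definition~\ref{def:Z}). Once it exceeds a threshold, some schedule for \eqref{eq:muon} reaches accuracy $\eps$ (Theorem~\ref{thm:upper}). No uniform bound on the errors is needed.

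\item \textit{A matching lower bound.} Below a constant multiple of that threshold, every predetermined choice of step sizes and linear momentum weights fails against some admissible oracle (Theorem~\ref{thm:lower}). The weights may be negative. We assume $\theta_k\le\bar\theta<1$, $d_0\ge d_\star(\bar\theta)$ and small $\eps$. The matrix size need not grow with the horizon or the accuracy.

\item \textit{The price of inexactness.} Under the same restrictions, with constant $\theta$ and additive noise, the optimal iteration count scales as $(\sqrt{d_0}/(\theta\eps))^r$. Corollary~\ref{cor:monotone} gives its dependence on every problem parameter except $\alpha$.

\item \textit{An exact convergence criterion.} For $d_0\ge4$, convergence can be guaranteed by some schedule exactly when the Zoutendijk sum diverges (Theorem~\ref{thm:criterion}). If $\theta_k=(k+1)^{-a}$, this means $a\le1/r$. The critical exponent is $1/2$ without noise and $1/4$ under bounded variance, and it tends to $0$ as $\alpha\to1$.
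\end{itemize}

\paragraph{Related Works.}
\citet{shulgin} study additive errors in the polar step. Their deterministic bounds allow iteration-dependent errors and involve a sum of squares of Zoutendijk's type. \citet{qian} treat the degenerate case of the additive model. \citet{peng} obtain dimension-free Frobenius guarantees from the specific form of finite Newton--Schulz maps. All of these are upper bounds. Lower bounds for general stochastic first-order methods go back to \citet{arjevani} and, for heavy tails, to \citet{zhang} and \citet{liu}. \citet{free} and \citet{zhanglin} prove dimension-dependent versions in spectral geometry, while \citet{clipping} and \citet{tao} give algorithm-specific bounds for normalized SGD and for \Muon. To our knowledge, none of these lower bounds quantifies the cost of polar errors.

Several of our tools are borrowed. The upper bound combines the descent inequality of \citet{choudhury} with the idea of matching the sample size to the required accuracy \citep{byrd}. Noise made of rare spikes is standard \citep{zhang,arjevani}. Objectives fitted to an algorithm's trajectory appear in \citet{drori}. \citet{kimfan} compose an affine function with a flattening outer function and let one coordinate offset the descent of the others, in a lower bound for Adam. The new ingredients are the functional $\ZZ_K$ and a decomposition of the trajectory that treats all schedules and all scales of $\theta_k$ at once.

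\section{Time-Varying Inexact Polar Decomposition}\label{sec:model}

We use the oracle model of \citet[Assumption 2.1]{choudhury}. Each $\gT_k$ is a measurable function of its input and of a fresh random seed.

\begin{assumption}\label{as:polar}
There are deterministic $\gamma_k\in[0,1)$ and $\nu_k\ge0$ such that, for every $\mM\in\R^{m\times n}$,
\[
\E\langle\mM,\gT_k(\mM)\rangle\ge(1-\gamma_k)\|\mM\|_*
\qquad\text{and}\qquad
\E\|\gT_k(\mM)\|_{\op}^2\le(1+\nu_k)^2.
\]
\end{assumption}

A factor $1+\nu_k$ can be moved into the step size, so only the \emph{alignment}
\[
\theta_k:=\frac{1-\gamma_k}{1+\nu_k}\in(0,1]
\]
matters. Our upper bounds use \eqref{eq:muon}. Our lower bounds apply to a larger class.

\begin{definition}
A \emph{linear schedule} consists of deterministic step sizes $\eta_k\ge0$ and real weights $w_{k,0},\dots,w_{k,k}$ with positive sum. It runs
\[
\mM_k=\sum_{s=0}^kw_{k,s}\mG_s,\qquad \mX_{k+1}=\mX_k-\eta_k\gT_k(\mM_k).
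\]
A \emph{Nesterov schedule} is the special case \eqref{eq:muon} with deterministic $\beta_k\in[0,1]$.
\end{definition}

Linear schedules include Polyak momentum, restarts, mixtures of moving averages and extrapolation from past gradients. They may be tuned to the horizon, the sequence $(\theta_k)$ and all problem parameters.

Fix $\alpha\in(1,2]$, and put $\alpha'=\alpha/(\alpha-1)$, so that $r=2+\alpha'$. For a noise-to-signal ratio $\lambda\ge0$ and $x>0$, let
\[
W_\lambda(x):=\max\{1,(\lambda/x)^{\alpha'}\}.
\]
This is the order of the number of batches needed to reduce the relative error from $\lambda$ to $x$. Steps of alignment $x$ that lie closer together than $W_\lambda(x)$ compete for the same samples, so we count them only once.

\begin{definition}[\textit{Zoutendijk sum}]\label{def:Z}
For $K\le\infty$, let $\NN_K(x;\lambda)$ be the largest size of a subset of $\{0\le k<K:\theta_k\ge x\}$ whose elements are at pairwise distance at least $W_\lambda(x)$. Define
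\[
\ZZ_K(\lambda):=\int_0^1 2x\,\NN_K(x;\lambda)\,dx.
\]
\end{definition}

\begin{proposition}\label{prop:Z}
Let $S_K(\lambda):=\sum_{k<K}\theta_k^2/W_\lambda(\theta_k)$.
\begin{enumerate}
\item[(i)] We have $\ZZ_K(0)=\sum_{k<K}\theta_k^2$. For $c\ge1$, we have $\ZZ_K(c\lambda)\le\ZZ_K(\lambda)\le\lceil c^{\alpha'}\rceil\ZZ_K(c\lambda)$.
\item[(ii)] Always $\ZZ_K(\lambda)\ge S_K(\lambda)/r$. If $(\theta_k)$ is nonincreasing, then $\ZZ_K(\lambda)\le1+S_K(\lambda)$.
\item[(iii)] If $K<\infty$, there are indices $-1=k_0<k_1<\dots<k_q<K$ with
\[
k_j-k_{j-1}\ge W_\lambda(\theta_{k_j})\quad(1\le j\le q)
\qquad\text{and}\qquad
\ZZ_K(\lambda)\le1+2\sum_{j=1}^q\theta_{k_j}^2.
\]
\end{enumerate}
\end{proposition}

For monotone sequences, $\ZZ_K$ is thus an ordinary sum up to constants. In general the order of the terms matters. Any sequence with $\sum_k\theta_k^2=\infty$ can be reordered so that $\ZZ_\infty(1)=\infty$ (Appendix~\ref{app:order}), even if $\ZZ_\infty(1)$ is finite for its decreasing order.

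\section{Main Theoretical Results}\label{sec:main}

We keep the smoothness and noise assumptions of \citet{choudhury}. Let $\mathcal F_k$ be the history before the $k$-th batch is drawn. The initial point $\mX_0$ is deterministic.

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz in the Frobenius norm, and $f(\mX_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[\textit{Generalized Heavy-Tailed Noise}]\label{as:noise}
Given $\mathcal F_k$, the matrices $\mG_k^1,\dots,\mG_k^B$ are independent with mean $\nabla f(\mX_k)$, and
\[
\E\big[\|\mG_k^i-\nabla f(\mX_k)\|_F^\alpha\mid\mathcal F_k\big]\le\sigma_0^\alpha+\sigma_1^\alpha\|\nabla f(\mX_k)\|_F^\alpha .
\]
\end{assumption}

An \emph{instance} is an objective, an initial point, a source of stochastic gradients and a sequence of polar maps satisfying Assumptions~\ref{as:polar}, \ref{as:smooth} and~\ref{as:noise}. For a target accuracy $\eps>0$, the relevant noise-to-signal ratio is
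\[
\lambda_\eps:=\frac{\sqrt{d_0}}{B^{1/\alpha'}}\Big(\frac{\sigma_0}{\eps}+\sigma_1\Big).
\]
We state upper bounds in the nuclear norm and lower bounds in the operator norm. Both therefore apply to the Frobenius norm.

\subsection{Warm-up: Upper Bound for Arbitrary Error Sequences}

The schedule moves only at the indices given by Proposition~\ref{prop:Z}(iii). Between them it accumulates gradients at a fixed point.

\begin{theorem}\label{thm:upper}
Let $K<\infty$ and $\eps^2\le L\Delta$. If
\[
\ZZ_K(\lambda_\eps)\ge18\lceil8^{\alpha'}\rceil\,\frac{d_0L\Delta}{\eps^2},
\]
then there is a Nesterov schedule for which every instance satisfies $\min_{k<K}\E\|\nabla f(\mX_k)\|_*\le\eps$.
\end{theorem}

This schedule looks wasteful. It discards old gradients and ignores most outputs of the polar routine. Our main result shows that no linear schedule does better in the worst case, apart from constant factors.

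\subsection{Lower Bound for All Linear Schedules}

For $\bar\theta<1$, let $d_\star(\bar\theta)=4$ if $\bar\theta\le1/5$, and $d_\star(\bar\theta)=1200(1-\bar\theta)^{-3}$ otherwise.

\begin{theorem}\label{thm:lower}
Let $K<\infty$, let $\theta_k\le\bar\theta<1$ for all $k<K$, and let $d_0\ge d_\star(\bar\theta)$. There is $c>0$, depending only on $\alpha$ and $\max\{\bar\theta,1/5\}$, with the following property. If
\[
\eps^2\le cL\Delta\qquad\text{and}\qquad \ZZ_K(\lambda_\eps)\le c\,\frac{d_0L\Delta}{\eps^2},
\]
then for every linear schedule there is an instance with
\[
\Prob\big(\|\nabla f(\mX_k)\|_{\op}\ge2\eps\ \text{ for all }0\le k\le K\big)\ge\frac34 .
\]
In particular, $\min_{k\le K}\E\|\nabla f(\mX_k)\|_F>\eps$. In this instance the polar maps are deterministic, and the law of a stochastic gradient depends only on the query point.
\end{theorem}

The hard objective has slope of order $\eps$ along one matrix entry. Alignment $\theta$ forces a descent of order $\theta\eps$ per unit of step length. The oracle can cancel this descent if the momentum is wrong by order $\theta\eps$ in nuclear norm.

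To create such errors, the oracle drives one block of $\mX$ forward at full speed, so that this block records the cumulative step length. We cut its range into cells of length about $\theta\eps/(d_0L)$. Smoothness lets the gradient change by order $\theta\eps$ within one cell. Suppose that a cell contains far fewer than $W_{\lambda_\eps}(\theta)$ batches. If the momentum puts little weight on them, it misses the change in the gradient. If it puts substantial weight on them, it inherits their noise. Hence net progress comes essentially from the well-sampled cells. Each yields at most order $\theta^2\eps^2/(d_0L)$, and $\ZZ_K$ bounds their total.

Let $K^\star(\eps)$ be the least $K$ for which some linear schedule guarantees $\min_{k<K}\E\|\nabla f(\mX_k)\|_F\le\eps$ on every instance.

\begin{corollary}\label{cor:monotone}
Let $(\theta_k)$ be nonincreasing with $\theta_0\le\bar\theta<1$, and let $d_0\ge d_\star(\bar\theta)$. There are $c,C>0$, depending only on $\alpha$ and $\max\{\bar\theta,1/5\}$, such that for $\eps^2\le cL\Delta$,
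\[
S_K(\lambda_\eps)\ge C\frac{d_0L\Delta}{\eps^2}\ \Longrightarrow\ K^\star(\eps)\le K,
\qquad
S_K(\lambda_\eps)\le c\frac{d_0L\Delta}{\eps^2}\ \Longrightarrow\ K^\star(\eps)>K .
\]
In particular, if $\theta_k=\theta$ for all $k$, then up to such constants
\begin{equation}\label{eq:price}
K^\star(\eps)\asymp\frac{d_0L\Delta}{\theta^2\eps^2}
\left[1+\frac1B\left(\frac{\sqrt{d_0}\,(\sigma_0+\sigma_1\eps)}{\theta\eps}\right)^{\frac{\alpha}{\alpha-1}}\right].
\end{equation}
\end{corollary}

For $\sigma_1=0$ and $\eps\to0$, one obtains the right side of \eqref{eq:price} by optimizing $\eta$ and $\beta$ in the explicit bound of \citet[Appendix D.3]{choudhury}. So for constant errors, neither a finer analysis nor a time-varying schedule can improve its leading term.

Their Lemma~B.1 certifies $\theta=d_0^{-1/2}$ for Newton--Schulz and $\theta=d_0^{-3/2}$ for the Gaussian sketch. For $d_0\ge25$ and $\alpha=2$, these values give dimension factors $d_0^4$ and $d_0^8$ in the leading term of \eqref{eq:price}. A better bound for either routine must use more than these certified constants, as \citet{peng} do for Newton--Schulz.

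\paragraph{Convergence Guarantees without Uniform Polar Bounds.}
Over an infinite horizon, the two bounds meet exactly.

\begin{theorem}\label{thm:criterion}
Let $(\gamma_k,\nu_k)$ be any sequence as in Assumption~\ref{as:polar}.
\begin{enumerate}
\item[(a)] If $\ZZ_\infty(1)=\infty$, there is a Nesterov schedule, depending only on this sequence and on $\alpha$, such that $\liminf_k\E\|\nabla f(\mX_k)\|_*=0$ for every instance, whatever $L,\Delta,\sigma_0,\sigma_1,B,m,n$ are.
\item[(b)] Suppose that $\ZZ_\infty(1)<\infty$, $d_0\ge4$, $L>0$ and $\sigma_0+\sigma_1>0$. For every linear schedule there are $\Delta<\infty$ and an instance such that, with probability at least $3/4$, $\|\nabla f(\mX_k)\|_{\op}\ge1$ for all $k$.
\end{enumerate}
If $(\theta_k)$ is nonincreasing, then $\ZZ_\infty(1)=\infty$ if and only if
$\sum_k\theta_k^{(3\alpha-2)/(\alpha-1)}=\infty$.
\end{theorem}

As an example, take $\theta_k=\frac15(k+1)^{-a}$ with $a\ge0$, and fix all other parameters with $\sigma_0>0$ and $d_0\ge4$. For small $\eps$ we have $S_K(\lambda_\eps)\asymp\eps^{\alpha'}\sum_{k<K}\theta_k^r$. Corollary~\ref{cor:monotone} then gives
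\[
K^\star(\eps)=
\begin{cases}
\Theta\big(\eps^{-r/(1-ar)}\big),&a<1/r,\\
\exp\big(\Theta(\eps^{-r})\big),&a=1/r,\\
\infty,&a>1/r.
\end{cases}
\]
For $1/r<a\le1/2$, the classical Zoutendijk sum diverges, yet no linear schedule is guaranteed to converge.

\section{Conclusion}

We characterized the polar errors that \Muon{} tolerates under heavy-tailed noise, for predetermined linear schedules and worst-case oracles. Uniform error bounds can be replaced by divergence of a Zoutendijk sum, and for $d_0\ge4$ they cannot be weakened further. When the alignment is bounded away from one and the dimension exceeds a corresponding constant, the same sum determines the iteration complexity at small accuracy. Better guarantees in this regime require more information about the polar routine, or an update outside the class of linear schedules.

\newpage
\appendix
\part*{Appendix}

\section{Preparation Lemmas}

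\paragraph{Normalization.}
Let $\Lambda_k=\sum_sw_{k,s}>0$. Replace $w_{k,s}$ by $w_{k,s}/\Lambda_k$, replace $\eta_k$ by $(1+\nu_k)\eta_k$, and replace $\gT_k$ by $\mM\mapsto\gT_k(\Lambda_k\mM)/(1+\nu_k)$. This invertible change preserves the iterates. In all proofs we may therefore assume that $\sum_sw_{k,s}=1$ and that Assumption~\ref{as:polar} reads
\begin{equation}\label{eq:normalized}
\E\langle\mM,\gT_k(\mM)\rangle\ge\theta_k\|\mM\|_*,\qquad \E\|\gT_k(\mM)\|_{\op}^2\le1 .
\end{equation}
We set $\sign(0)=0$ and apply $\sign$ to vectors coordinatewise.

\begin{lemma}[\citealp{vbe}]\label{lem:vbe}
Martingale differences $\bm\xi_1,\dots,\bm\xi_q$ in a Euclidean space satisfy $\E\|\sum_i\bm\xi_i\|^\alpha\le2\sum_i\E\|\bm\xi_i\|^\alpha$.
\end{lemma}
\begin{proof}
The parallelogram law, together with concavity and subadditivity of $x\mapsto x^{\alpha/2}$, gives $\|\bm x+\bm\xi\|^\alpha+\|\bm x-\bm\xi\|^\alpha\le2\|\bm x\|^\alpha+2\|\bm\xi\|^\alpha$. If $\E\bm\xi=\bm0$, then $\E\|\bm x-\bm\xi\|^\alpha\ge\|\bm x\|^\alpha$ by Jensen's inequality. Thus $\E\|\bm x+\bm\xi\|^\alpha\le\|\bm x\|^\alpha+2\E\|\bm\xi\|^\alpha$. Apply this conditionally and induct on $q$.
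\end{proof}

\begin{lemma}\label{lem:flatten}
Define $H:\R\to\R$ by $H(0)=0$ and $H'(x)=\min\{1,\max\{0,2+2x/\Delta\}\}$. Suppose that $F(\mX_0)=0$, that $\nabla F$ is $(L/2)$-Lipschitz, and that $\|\nabla F\|_F\le G$ everywhere, where $4G^2\le L\Delta$. Then $f=H\circ F$ satisfies Assumption~\ref{as:smooth}. Moreover, $H'(F)=1$ wherever $F\ge-\Delta/2$.
\end{lemma}
\begin{proof}
We have $\inf H=-3\Delta/4$ and $\nabla f=H'(F)\nabla F$. The function $H'$ takes values in $[0,1]$ and is $(2/\Delta)$-Lipschitz. So $\nabla f$ has Lipschitz constant at most $L/2+2G^2/\Delta\le L$.
\end{proof}

\section{Missing Proofs and Discussions of Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:Z}}

For finite $K$, the function $\NN_K(\cdot;\lambda)$ is piecewise constant. It increases to $\NN_\infty(\cdot;\lambda)$ as $K\to\infty$. Hence the integrals are well defined and $\ZZ_K\uparrow\ZZ_\infty$. Let $A(x)=\#\{k<K:\theta_k\ge x\}$, and call a set \emph{$W$-separated} if its pairwise distances are at least $W$.

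(i) We have $\NN_K(x;0)=A(x)$, which gives the identity. Also $W_\lambda\le W_{c\lambda}\le c^{\alpha'}W_\lambda$. So a $W_{c\lambda}(x)$-separated set is $W_\lambda(x)$-separated. Conversely, keeping every $\lceil c^{\alpha'}\rceil$-th point of a $W_\lambda(x)$-separated set, starting with the first, gives a $W_{c\lambda}(x)$-separated set.

(ii) Write $W=W_\lambda$. The same thinning gives $\NN_K(x;\lambda)\ge A(x)/\lceil W(x)\rceil\ge A(x)/(2W(x))$. For a nonincreasing sequence, $\{k:\theta_k\ge x\}$ is an interval of integers, so $\NN_K(x;\lambda)\le1+A(x)/W(x)$. Next,
\[
\int_0^1\frac{2xA(x)}{W(x)}\,dx=\sum_{k<K}\int_0^{\theta_k}\frac{2x}{W(x)}\,dx .
\]
For $x\le\theta_k$ we have $W(\theta_k)\le W(x)\le(\theta_k/x)^{\alpha'}W(\theta_k)$. The right side therefore lies between $2S_K(\lambda)/r$ and $S_K(\lambda)$. Both claims follow.

(iii) Go through the indices in order of nonincreasing $\theta_k$. Accept $k$ if its distance from $-1$ and from every index accepted so far is at least $W(\theta_k)$. Since $W$ is nonincreasing, any two accepted indices $k,k'$ satisfy $|k-k'|\ge\max\{W(\theta_k),W(\theta_{k'})\}$. Listed in increasing order, they have the required gaps.

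Every index $k$ with $\theta_k\ge x$ is at distance less than $W(x)$ from $-1$ or from an accepted index $k'$ with $\theta_{k'}\ge x$. A $W(x)$-separated set of nonnegative integers has at most one point this close to $-1$, and at most two this close to each $k'$. Thus $\NN_K(x;\lambda)\le1+2\#\{j\ge1:\theta_{k_j}\ge x\}$. Multiply by $2x$ and integrate. \qed

\subsection{Discussion on the Order of the Errors}\label{app:order}

Suppose that $\sum_k\theta_k^2=\infty$. Split the terms into two infinite families so that the first has a divergent sum of squares. List the first family, inserting $\lceil W_1(\theta)\rceil$ terms of the second before each term $\theta$. In the new order, the terms of the first family with values in $[x,2x)$ are $W_{1/2}(x)$-separated. Since $\int_{\theta/2}^{\theta}2x\,dx=\frac34\theta^2$, we get $\ZZ_\infty(1/2)=\infty$. Proposition~\ref{prop:Z}(i) then gives $\ZZ_\infty(1)=\infty$.

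\section{Auxiliary Lemmas}

\subsection{A Lemma for the Upper Bound}

Given indices $-1=k_0<k_1<\cdots$, the \emph{windowed schedule} sets $\beta_k=0$ when $k=k_j+1$ for some $j\ge0$, and $\beta_k=1$ otherwise. It sets $\eta_k=0$ unless $k$ is one of $k_1,k_2,\dots$.

\begin{lemma}\label{lem:window}
For $j\ge1$, write $k=k_j$, $\ell=k_j-k_{j-1}$ and $g_j=\E\|\nabla f(\mX_k)\|_*$. Under the windowed schedule,
\[
\E f(\mX_{k+1})\le\E f(\mX_k)-\eta_k\theta_kg_j
+\frac{4\eta_k\sqrt{d_0}\,(\sigma_0+\sigma_1g_j)}{(\ell B)^{1/\alpha'}}+\frac{Ld_0}{2}\eta_k^2 .
\]
\end{lemma}
\begin{proof}
The iterates have finite second moments, so all expectations are finite. Put $\mS=\mM_k-\nabla f(\mX_k)$. As in \citet{choudhury}, use smoothness and average over the polar seed. By \eqref{eq:normalized}, the expected change in $f$ is at most
\[
-\eta_k\theta_k\|\mM_k\|_*+\eta_k\|\mS\|_*+\frac{Ld_0}2\eta_k^2
\le-\eta_k\theta_k\|\nabla f(\mX_k)\|_*+2\eta_k\sqrt{d_0}\|\mS\|_F+\frac{Ld_0}2\eta_k^2 .
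\]
The iterate is constant on the window $k_{j-1}<s\le k$. The normalized momentum is a convex combination of the $\ell B$ samples in this window, with weights at most $2/(\ell B)$. The $\alpha$-th powers of these weights sum to at most $(2/(\ell B))^{\alpha-1}$. Lemma~\ref{lem:vbe}, applied conditionally at the start of the window, and Jensen's inequality give
\[
\E\big[\|\mS\|_F\mid\mathcal F_{k_{j-1}+1}\big]\le2(\ell B)^{-1/\alpha'}\big(\sigma_0+\sigma_1\|\nabla f(\mX_k)\|_F\big).
\]
Take expectations and use $\|\cdot\|_F\le\|\cdot\|_*$.
\end{proof}

\subsection{Lemmas for the Lower Bound}

Fix $\eps>0$ and $\bar\theta\in[1/5,1)$, and put $\delta=1-\bar\theta$. Let $J=1$ if $\bar\theta=1/5$, and $J=\lceil1170\,\delta^{-3}\rceil$ otherwise. Then $J+3\le d_\star(\bar\theta)$.

The momentum in the hard instance has three components: the slope $\eps$, a vector $\vmu\in\R^J$ of averaged lateral gradients, and a scalar $\Xi$ of averaged noise. Suppose that the oracle moves the lateral coordinates with velocity $\vv\in[-1,1]^J$. To attain alignment $\theta$, it will descend along the slope at rate
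\[
\psi_\theta(\vmu,\vv,\Xi):=\max\big\{-\eps,\ \theta(\eps+\|\vmu\|_1)+\langle\vmu,\vv\rangle-(1-\theta)|\Xi|\big\}.
\]
This is feasible when $\psi_\theta\le\eps$. The \emph{default velocity} $\vv=-\sign\vmu$ is always feasible, because
\begin{equation}\label{eq:default}
\psi_\theta(\vmu,-\sign\vmu,\Xi)=\max\big\{-\eps,\ \theta\eps-(1-\theta)(\|\vmu\|_1+|\Xi|)\big\}\le\theta\eps .
\end{equation}

The next lemma treats one cell. In it, $h\va$ is the current lateral gradient, $h\varrho$ is the typical value of the current noise, and $\omega$ is the momentum weight on the current cell. The velocity does not depend on $\Xi$. This is what will make the lateral trajectory deterministic.

\begin{lemma}[\textit{One cell}]\label{lem:cell}
There are $c_1=c_1(\bar\theta)\in(0,1]$ and a finitely valued random label $(\va,\varrho)\in\R^J\times\R$, with $\|\va\|_1\le1$ and $|\varrho|\le J$, for which the following holds. For all $0<h\le\eps$ and $0<\theta\le\bar\theta h/\eps$, there is a rule $\vv=\vv(\va,\vmu)\in[-1,1]^J$ such that, with
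\[
R:=\langle h\va,\vv\rangle-\psi_\theta(\vmu,\vv,\Xi),
\]
\begin{enumerate}
\item[(i)] $\psi_\theta(\vmu,\vv,\Xi)\le\eps$ and $R\ge-2h$ for every label and all $\vmu,\Xi$;
\item[(ii)] for all fixed $\vmu^\circ\in\R^J$ and $\Xi^\circ,\omega\in\R$, the choice $\vmu=\vmu^\circ+\omega h\va$ and $\Xi=\Xi^\circ+\omega h\varrho$ gives $\E\min\{R,h\}\ge c_1h$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case $\bar\theta=1/5$.} Here $J=1$. Let $a=\varrho$ be uniform on $\{-\frac12,\frac12\}$. Put
\[
g=ha,\qquad v=\sign(g-\mu),\qquad e=|g-\mu|+|\Xi| .
\]
Then $\mu v=gv-|g-\mu|$ and $|\mu|\le|g|+|g-\mu|$. Also $\theta(\eps+|g|)\le\frac32\theta\eps\le\frac3{10}h$. The second entry in the maximum defining $\psi_\theta$ is therefore at most
\[
gv+\theta(\eps+|g|)-(1-\theta)e\le gv+\tfrac3{10}h-\tfrac45e .
\]
Since $|gv|\le h/2$, this gives $\psi_\theta\le\eps$ and
\[
R\ge\min\big\{\eps-\tfrac h2,\ \tfrac45e-\tfrac3{10}h\big\}\ge\tfrac45\min\{e,h\}-\tfrac3{10}h .
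\]
This proves (i). The last expression is at most $h$, so it also bounds $\min\{R,h\}$ from below.

In the setting of (ii), $e=|(1-\omega)ha-\mu^\circ|+|\Xi^\circ+\omega ha|$. By the triangle inequality, the two possible values of $e$ sum to at least $h(|1-\omega|+|\omega|)\ge h$. Hence $\E\min\{e,h\}\ge h/2$, and (ii) holds with $c_1=1/10$.

\emph{Case $\bar\theta>1/5$.} Let $j$ be uniform on $\{1,\dots,J\}$. Put $\va=(1-\delta/2)\bm e_j$ and $\varrho=j$, where $\bm e_j$ is the $j$-th basis vector. Use the default velocity, except that $v_j=1$ when $|\mu_j|\le\delta h/8$. Recall that $\theta\eps\le(1-\delta)h$ and $1-\theta\ge\delta$.

If $|\mu_j|\le\delta h/8$, then $\langle\vmu,\vv\rangle\le-\|\vmu\|_1+2|\mu_j|$. So $\psi_\theta\le\theta\eps+2|\mu_j|\le(1-3\delta/4)h$, and $R\ge\delta h/4$. Otherwise \eqref{eq:default} gives $\psi_\theta\le h$ and $R\ge-2h$. This proves (i). In the second situation, if moreover $\|\vmu\|_1+|\Xi|\ge2h/\delta$, then \eqref{eq:default} gives $\psi_\theta\le-h$ and $R\ge\delta h/2$. Thus $R\ge\delta h/4$ unless
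\begin{equation}\label{eq:bad}
|\mu_j|>\delta h/8\qquad\text{and}\qquad\|\vmu\|_1+|\Xi|<2h/\delta .
\end{equation}

We count the values of $j$ that satisfy \eqref{eq:bad} in the setting of (ii). If $|\omega|\le\delta/16$, then \eqref{eq:bad} implies $|\mu_j^\circ|>\delta h/16$ and $\|\vmu^\circ\|_1\le3h/\delta$. At most $48/\delta^2$ values qualify. If $|\omega|>\delta/16$, then \eqref{eq:bad} implies $|\Xi^\circ+\omega hj|<2h/\delta$. This confines $j$ to an interval of length less than $64/\delta^2$. In either case, \eqref{eq:bad} has probability at most $65/(\delta^2J)\le\delta/18$. Consequently,
\[
\E\min\{R,h\}\ge\frac{\delta h}{4}-\frac{9h}{4}\cdot\frac{\delta}{18}=\frac{\delta h}{8},
\]
and (ii) holds with $c_1=\delta/8$.
\end{proof}

\begin{lemma}[\textit{The hard instance}]\label{lem:hard}
There is $C=C(\alpha,\bar\theta)$ with the following property. Let $d_0\ge J+3$ and $K\le\infty$. Let $k_\star\le K$ be a nonnegative integer such that $\theta_k\le\bar\theta$ for $k_\star\le k<K$. Fix a normalized linear schedule, and put $t_k=\sum_{s<k}\eta_s$. If $K=\infty$, assume that $t_k\to\infty$. If
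\begin{equation}\label{eq:Delta}
\Delta\ge2\eps\,t_{k_\star}+\frac{C\eps^2}{L}\Big(1+\frac{\ZZ_K(\lambda_\eps)}{d_0}\Big),
\end{equation}
then there is an instance in which, with probability at least $3/4$, $\|\nabla f(\mX_k)\|_{\op}\ge\eps$ for all finite $k\le K$. Its polar maps are deterministic, and the law of its stochastic gradients depends only on the query point.
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ hides constants depending only on $\bar\theta$. Set
\[
\tau=\frac{c_1}{12},\qquad C_1=10J\sqrt{\frac{2(J+2)}{\tau}},\qquad \kappa=\frac{C_0\eps}{d_0L},
\]
where $C_0=C_0(\bar\theta)$ is chosen in Step~3.

\paragraph{Step 1: Cells.}
For $0\le t<t_K$, let $k(t)$ be the unique index with $t_{k(t)}\le t<t_{k(t)+1}$, and put $\theta(t)=\theta_{k(t)}$. Put $\theta(t)=0$ for $t\ge t_K$. We cover $[t_{k_\star},t_K)$ by consecutive intervals $I=[l_I,l_I+|I|)$, called \emph{cells}, such that
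\begin{equation}\label{eq:cells}
|I|=\kappa\theta_I,\qquad\text{where }\theta_I:=\max_{t\in I}\theta(t)\in(0,\bar\theta].
\end{equation}
The first cell starts at $t_{k_\star}$. Given a left endpoint $l<t_K$, the function $\Theta(x)=\kappa\max_{[l,l+x)}\theta$ is nondecreasing, with values in $[\kappa\theta(l),\kappa]$. Let $x^*=\sup\{x>0:x\le\Theta(x)\}$. Monotonicity gives $x^*\le\Theta(x^*)$, and then $\Theta(x^*)\le\Theta(\Theta(x^*))$. Hence $x^*=\Theta(x^*)$, and we take $|I|=x^*$. On a bounded part of $[0,t_K)$, the function $\theta$ takes finitely many values, all positive. So every bounded interval meets finitely many cells. The last cell, if there is one, may extend beyond $t_K$.

Let $\gK_I=\{k<K:t_k\in I\}$. Call $I$ \emph{poor} if $2C_1\theta_I|\gK_I|^{1/\alpha'}\le\lambda_\eps$, and \emph{rich} otherwise. With $\lambda'=\lambda_\eps/(4C_1)$, we claim that
\begin{equation}\label{eq:rich}
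\sum_{I\text{ rich}}\theta_I^2\le\tfrac83\,\ZZ_K(\lambda').
\end{equation}
For each cell, choose $k_I=k(t)$ for some $t\in I$ with $\theta(t)=\theta_I$. Suppose that $I<I'<I''$ are cells and $s\in\gK_{I'}$. Then $t_{k_I}<t_s<t_{k_{I''}+1}$, so $k_I<s\le k_{I''}$. Therefore $k_{I''}-k_I\ge|\gK_{I'}|$.

Fix $x>0$ and list in order the rich cells with $x\le\theta_I<2x$. Each has $|\gK_I|\ge W_{\lambda'}(x)$. So the indices $k_I$ of the first, third, fifth, and subsequent odd-numbered cells are $W_{\lambda'}(x)$-separated. The list thus has at most $2\NN_K(x;\lambda')$ members. Multiply by $2x$ and integrate. Each rich cell contributes $\frac34\theta_I^2$, which proves \eqref{eq:rich}.

\paragraph{Step 2: The planned path.}
Fix a smooth $b:\R\to[0,1]$ with compact support in $(0,1)$ that equals $1$ on an interval of length $1-\tau$. Put $b_I(t)=b((t-l_I)/|I|)$. The corresponding subinterval of $I$ is its \emph{plateau}. Let $h_I=\eps\theta_I/\bar\theta\le\eps$.

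Give each poor cell a label $(\va_I,\varrho_I)$ from Lemma~\ref{lem:cell}. The labels are arbitrary until Step~7. Define $\vg(t)=h_Ib_I(t)\va_I$ on poor cells and $\vg(t)=\bm0$ elsewhere on $\R$. Put
\[
\vmu_k=\sum_{s\le k}w_{k,s}\,\vg(t_s).
\]
For $t\in[0,t_K)$ and $k=k(t)$, define $\vv(t)$ as follows. On the plateau of a poor cell $I$, let $\vv(t)=\vv(\va_I,\vmu_k)$ be the rule of Lemma~\ref{lem:cell} for $(h,\theta)=(h_I,\theta_k)$. This is allowed, since $\theta_k\le\theta_I=\bar\theta h_I/\eps$. At all other times in $[0,t_K)$, use the default velocity $-\sign\vmu_k$. Set $\vv=\bm0$ outside $[0,t_K)$, and let $\vzeta(t)=\int_0^t\vv$. Each coordinate of $\vzeta$ is $1$-Lipschitz.

\paragraph{Step 3: The objective.}
Fix a smooth $\chi:\R\to\R$ with compact support and $\chi(x)=x$ on $[-1,1]$. Applying it coordinatewise, put
\[
\pi_I(\vz)=\vzeta(l_I)+|I|\,\chi\big((\vz-\vzeta(l_I))/|I|\big).
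\]
For $(t,\vz)\in\R\times\R^J$, define
\[
\phi(t,\vz)=\langle\vg(t),\pi_I(\vz)\rangle-\int_0^t\langle\vg'(s),\vzeta(s)\rangle\,ds,
\]
where $I$ is the cell containing $t$. The first term is zero if there is no such cell. On $I\times\R^J$,
\[
\partial_t\phi=\langle\vg'(t),\pi_I(\vz)-\vzeta(t)\rangle,\qquad
\nabla_{\vz}\phi=D\pi_I(\vz)\,\vg(t).
\]
There we have $\|\vg^{(i)}\|\lesssim h_I|I|^{-i}$ for $i=0,1,2$, and
\[
\|\pi_I(\vz)-\vzeta(t)\|\lesssim|I|,\qquad\|D\pi_I\|\lesssim1,\qquad\|D^2\pi_I\|\lesssim|I|^{-1}.
\]
Hence $\|\nabla\phi\|\lesssim\eps$, and $\nabla\phi$ has Lipschitz constant $\lesssim h_I/|I|\lesssim\eps/\kappa$ on this strip. Since $\vg$ vanishes near the cell boundaries and outside the cells, $\phi$ is continuously differentiable and both bounds hold globally.

For $t\in I$ we have $\|\vzeta(t)-\vzeta(l_I)\|_\infty\le|I|$. So $\pi_I(\vzeta(t))=\vzeta(t)$, and $D\pi_I(\vzeta(t))$ is the identity. Integrating by parts, we obtain for all $t\ge0$
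\begin{equation}\label{eq:path}
\nabla\phi(t,\vzeta(t))=(0,\vg(t)),\qquad \phi(t,\vzeta(t))=\int_0^t\langle\vg,\vv\rangle .
\end{equation}

Let $d_1=\lfloor(d_0-1)/(J+2)\rfloor\ge d_0/(2(J+2))$. Choose diagonal $0/1$ matrices
\[
\mP_u,\ \mP_t,\ \mP_y,\ \mP_1,\dots,\mP_J\in\R^{m\times n}
\]
with disjoint supports, where $\mP_u$ has rank one and the others have rank $d_1$. Put $\mE_i=\mP_i/\operatorname{rank}(\mP_i)$ for each of them. Then $\|\mE_i\|_*=1$, and $\langle\mE_i,\mP_{i'}\rangle$ is $1$ if $i=i'$ and $0$ otherwise. Define
\[
u(\mX)=\langle\mE_u,\mX\rangle,\qquad t(\mX)=\langle\mE_t,\mX\rangle,\qquad z_j(\mX)=\langle\mE_j,\mX\rangle,
\]
and set
\[
F(\mX)=\eps\,u(\mX)+\phi\big(t(\mX),\vz(\mX)\big),\qquad f=H\circ F,\qquad\mX_0=\bm0 .
\]
The linear map $\mX\mapsto(t(\mX),\vz(\mX))$ has norm $d_1^{-1/2}$. Thus $\|\nabla F\|_F\lesssim\eps$, and $\nabla F$ has Lipschitz constant $\lesssim\eps/(\kappa d_0)=L/C_0$. Choose $C_0$ to make the latter at most $L/2$. For large enough $C$, \eqref{eq:Delta} and Lemma~\ref{lem:flatten} give Assumption~\ref{as:smooth}. The entry of $\nabla F$ on the support of $\mP_u$ is $\eps$, so everywhere
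\begin{equation}\label{eq:slope}
\|\nabla f(\mX)\|_{\op}\ge\eps\,H'(F(\mX)).
\end{equation}

\paragraph{Step 4: The stochastic gradients.}
Let $U$ be uniform on $[0,1]$. For $t$ in a poor cell $I$ with $\gK_I\ne\emptyset$, put
\[
\xi(t,U)=\varrho_Ih_Ib_I(t)\Big(1-\frac{\bm1\{U\le p_I\}}{p_I}\Big),\qquad p_I=\frac{\tau}{B|\gK_I|}.
\]
For all other $t$, put $\xi(t,U)=0$. We call the event $U\le p_I$ a \emph{spike}. With independent copies $U_k^i$ of $U$, let
\begin{equation}\label{eq:oracle}
\mG_k^i=H'(F(\mX_k))\Big(\nabla F(\mX_k)+\xi\big(t(\mX_k),U_k^i\big)\mE_y\Big).
\end{equation}
These estimates are unbiased. We have $\E|1-\bm1\{U\le p\}/p|^\alpha\le2p^{1-\alpha}$, $|\varrho_I|h_I\le5J\eps\theta_I$, $\|\mE_y\|_F=d_1^{-1/2}$ and $1/\alpha'\le1/2$. Therefore, on a poor cell,
\[
\big(\E\|\xi(t,U)\mE_y\|_F^\alpha\big)^{1/\alpha}
\le\frac{C_1\eps\theta_I(B|\gK_I|)^{1/\alpha'}}{\sqrt{d_0}}
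\le\frac{\sigma_0+\sigma_1\eps}{2}\le\max\{\sigma_0,\sigma_1\eps\}.
\]
Together with \eqref{eq:slope} and $0\le H'\le1$, this verifies Assumption~\ref{as:noise} at every query point.

\paragraph{Step 5: The polar maps.}
Suppose that $\eta_k>0$ and that the input has the form
\begin{equation}\label{eq:input}
\mM=\eps\mE_u+\sum_{j=1}^J\mu_{k,j}\mE_j+\Xi\,\mE_y\qquad\text{for some }\Xi\in\R .
\end{equation}
Then define
\[
\gT_k(\mM)=\frac1{\eta_k}\int_{t_k}^{t_{k+1}}\Big(\frac{\psi_{\theta_k}(\vmu_k,\vv(t),\Xi)}{\eps}\,\mP_u-\mP_t-\sum_{j=1}^Jv_j(t)\mP_j+\sign(\Xi)\mP_y\Big)dt .
\]
In every other case, let $\gT_k(\mM)$ be the polar factor from the compact SVD, which satisfies \eqref{eq:normalized}.

By \eqref{eq:default} and Lemma~\ref{lem:cell}(i), $|\psi_{\theta_k}|\le\eps$. So the integrand has operator norm at most one. Its inner product with $\mM$ is
\[
\psi_{\theta_k}(\vmu_k,\vv(t),\Xi)-\langle\vmu_k,\vv(t)\rangle+|\Xi|
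\ge\theta_k\big(\eps+\|\vmu_k\|_1+|\Xi|\big)=\theta_k\|\mM\|_* .
\]
Hence \eqref{eq:normalized} holds for every input, and each choice of labels gives an instance.

\paragraph{Step 6: The dynamics.}
Consider the \emph{ideal run}, in which the factor $H'(F(\mX_k))$ in \eqref{eq:oracle} is replaced by $1$. We claim that $t(\mX_k)=t_k$ and $\vz(\mX_k)=\vzeta(t_k)$ for all $k$. Suppose that this holds up to index $k$. By \eqref{eq:path} and $\sum_sw_{k,s}=1$, the momentum $\mM_k$ has the form \eqref{eq:input} with
\[
\Xi=\Xi_k:=\sum_{s\le k}\frac{w_{k,s}}B\sum_{i=1}^B\xi(t_s,U_s^i).
\]
The update then adds $\eta_k$ to $t(\mX_k)$ and $\int_{t_k}^{t_{k+1}}\vv$ to $\vz(\mX_k)$, which proves the claim. Using \eqref{eq:path} again,
\begin{equation}\label{eq:F}
F(\mX_k)=\int_0^{t_k}R(t)\,dt,\qquad
R(t):=\langle\vg(t),\vv(t)\rangle-\psi_{\theta(t)}\big(\vmu_{k(t)},\vv(t),\Xi_{k(t)}\big).
\end{equation}
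By \eqref{eq:default} and Lemma~\ref{lem:cell}(i),
\begin{equation}\label{eq:crude}
R\ge-\eps\ \text{ on }[0,t_{k_\star}),\qquad
R\ge-\theta_I\eps\ \text{ on rich }I,\qquad
R\ge-2h_I\ \text{ on poor }I .
\end{equation}

\paragraph{Step 7: Poor cells give almost no progress.}
Now draw the labels independently from the law in Lemma~\ref{lem:cell}, and independently of the $U_s^i$. The cells and their classification do not depend on the labels. For each poor cell $I\subseteq[0,t_K)$, put
\[
q_I=h_I|I|\le\kappa\eps,\qquad Y_I=\int_I\min\{R(t),h_I\}\,dt\in[-2q_I,q_I].
\]
Let $\mathcal H_I$ be generated by the labels of the cells before $I$ and by the $U_s^i$ with $t_s<l_I$. The value $R(t)$ involves only samples with $t_s\le t$ and labels of cells starting at or before $t$. So $Y_{I'}$ is $\mathcal H_I$-measurable whenever $I'<I$.

Let $\mathcal A_I$ be the event that no sample with index in $\gK_I$ has a spike. It has probability at least $1-\tau$. The event $\mathcal A_I$, the label of $I$ and $\mathcal H_I$ are mutually independent. Fix $t$ on the plateau of $I$, and let $k=k(t)$. On $\mathcal A_I$,
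\[
\vmu_k=\vmu^\circ+\omega h_I\va_I,\qquad \Xi_k=\Xi^\circ+\omega h_I\varrho_I,\qquad
\omega=\sum_{s\in\gK_I,\ s\le k}w_{k,s}b_I(t_s).
\]
Here $\omega$ is deterministic, while $\vmu^\circ$ and $\Xi^\circ$ collect the terms with $t_s<l_I$ and are $\mathcal H_I$-measurable. Apply Lemma~\ref{lem:cell}(ii) on $\mathcal A_I$ and \eqref{eq:crude} on its complement. This gives
\[
\E\big[\min\{R(t),h_I\}\mid\mathcal H_I\big]\ge\big((1-\tau)c_1-2\tau\big)h_I\ge(c_1-3\tau)h_I .
\]
The plateau is a fraction $1-\tau$ of the cell, so
\[
\E[Y_I\mid\mathcal H_I]\ge(c_1-6\tau)q_I=\tfrac12c_1q_I .
\]
Put $\rho=4c_1/(9\kappa\eps)$. Hoeffding's lemma gives
\[
\E\big[e^{-\rho Y_I}\mid\mathcal H_I\big]\le\exp\big(-\tfrac12\rho c_1q_I+\tfrac98\rho^2q_I^2\big)\le1 .
\]
The successive products of the $e^{-\rho Y_I}$ therefore form a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-e^{-16/9}>3/4$, every partial sum of the $Y_I$ is at least $-4\kappa\eps/c_1$. By Fubini's theorem, we can fix the labels so that this event has probability at least $3/4$ over the $U_s^i$ alone.

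On this event, split the integral in \eqref{eq:F} into the initial segment, the rich cells, the completed poor cells and at most one unfinished poor cell. By \eqref{eq:cells}, \eqref{eq:rich} and \eqref{eq:crude}, for every $k$,
\[
F(\mX_k)\ge-\eps t_{k_\star}-\kappa\eps\Big(\frac83\ZZ_K(\lambda')+\frac4{c_1}+2\Big).
\]
We have $\kappa\eps=C_0\eps^2/(d_0L)$. Proposition~\ref{prop:Z}(i) gives $\ZZ_K(\lambda')\le\lceil(4C_1)^{\alpha'}\rceil\ZZ_K(\lambda_\eps)$. For large enough $C$, \eqref{eq:Delta} therefore implies $F(\mX_k)\ge-\Delta/2$ for all $k$. Thus $H'(F(\mX_k))=1$ along the ideal run. By induction on $k$, the actual run coincides with the ideal run on this event, and \eqref{eq:slope} completes the proof.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:main}}

Throughout this section, write $D=d_0L\Delta/\eps^2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $D\ge1$, and Proposition~\ref{prop:Z}(i) gives $\ZZ_K(8\lambda_\eps)\ge18D$. Part (iii) then gives indices with gaps at least $W_{8\lambda_\eps}(\theta_{k_j})$ and $\sum_j\theta_{k_j}^2>8D$. Run the windowed schedule with normalized step sizes $\eta_{k_j}=\theta_{k_j}\eps/(2Ld_0)$.

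Suppose that $g_j>\eps$ for all $j$. In the notation of Lemma~\ref{lem:window}, the noise term is then at most $4\eta_k\lambda_\eps\ell^{-1/\alpha'}g_j\le\eta_k\theta_kg_j/2$. The last term equals $\eta_k\theta_k\eps/4$. So step $k_j$ lowers $\E f$ by at least $\theta_{k_j}^2\eps^2/(8Ld_0)$. The total decrease exceeds $\Delta$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Replace $\bar\theta$ by $\max\{\bar\theta,1/5\}$. Since $\lambda_{2\eps}\ge\lambda_\eps/2$, Proposition~\ref{prop:Z}(i) gives $\ZZ_K(\lambda_{2\eps})\le\lceil2^{\alpha'}\rceil\ZZ_K(\lambda_\eps)$. Apply Lemma~\ref{lem:hard} with $2\eps$ in place of $\eps$ and with $k_\star=0$. The right side of \eqref{eq:Delta} is at most $4Cc(1+\lceil2^{\alpha'}\rceil)\Delta$, which is at most $\Delta$ for small enough $c$. \qed

\subsection{Proof of Corollary~\ref{cor:monotone}}

Proposition~\ref{prop:Z}(ii) gives $S_K/r\le\ZZ_K\le1+S_K$. The first implication follows from Theorem~\ref{thm:upper}. For the second, $\eps^2\le cL\Delta$ gives $1\le cD$, so $\ZZ_K(\lambda_\eps)\le2cD$. Theorem~\ref{thm:lower} applies if $c$ is half of its constant. For constant $\theta$ we have $S_K(\lambda_\eps)=K\theta^2/W_{\lambda_\eps}(\theta)$. Hence $K^\star(\eps)\asymp DW_{\lambda_\eps}(\theta)/\theta^2$, which is \eqref{eq:price}. \qed

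\subsection{Proof of Theorem~\ref{thm:criterion}}

(a) By Proposition~\ref{prop:Z}(i), $\ZZ_\infty(\lambda)=\infty$ for all $\lambda>0$. Deleting finitely many initial terms preserves this property. We build a windowed schedule in epochs $e=1,2,\dots$. Epoch $e$ starts just after the last index selected so far. Apply Proposition~\ref{prop:Z}(iii), with $\lambda=e$, to a long enough segment of the remaining sequence. This selects indices with gaps at least $W_e(\theta_{k_j})$ and $\sum_j\theta_{k_j}^2\ge e$. Use the normalized step sizes $\eta_{k_j}=\theta_{k_j}/e$. Then $\sum_j\eta_{k_j}\theta_{k_j}\ge1$ within each epoch.

For $k=k_j$ in epoch $e$, Lemma~\ref{lem:window} gives
\[
\E f(\mX_{k+1})\le\E f(\mX_k)-\eta_k\theta_k\Big(g_j-\frac{4\sqrt{d_0}(\sigma_0+\sigma_1g_j)+Ld_0/2}{e}\Big).
\]
If $\liminf_jg_j>0$, the expression in parentheses is eventually bounded below by a positive constant. Then $\E f(\mX_k)\to-\infty$, which contradicts Assumption~\ref{as:smooth}.

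(b) First, $\theta_k\to0$. Otherwise $\NN_\infty(x;1)$ would be infinite for all small $x$. Choose $k_\star$ so that $\theta_k\le1/5$ for $k\ge k_\star$, and take $\eps=1$. Since $\lambda_\eps>0$, Proposition~\ref{prop:Z}(i) gives $\ZZ_\infty(\lambda_\eps)<\infty$.

If $t_k\to\infty$, apply Lemma~\ref{lem:hard} with $\bar\theta=1/5$ and any $\Delta$ satisfying \eqref{eq:Delta}. If $t_\infty=\sup_kt_k$ is finite, take $\Delta=\max\{2t_\infty,4/L\}$, $\mX_0=\bm0$ and $f(\mX)=H(X_{11})$, with exact gradients and exact polar factors. Lemma~\ref{lem:flatten} shows that this is an instance. The entry $X_{11}$ never falls below $-t_\infty\ge-\Delta/2$, so every gradient has operator norm one.

Finally, $S_\infty(1)=\sum_k\theta_k^r$. The last statement of the theorem follows from Proposition~\ref{prop:Z}(ii). \qed

\section{Limitations}

The lower bounds concern the class of oracles defined by Assumption~\ref{as:polar}. The hard objective and the hard polar maps depend on the schedule, and the maps vary with the iteration, as the model permits. We make no claim that Newton--Schulz or a Gaussian sketch behaves this badly.

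Theorem~\ref{thm:lower} excludes $\theta_k=1$, and its constant and dimension requirement deteriorate as $\bar\theta\to1$. It does not cover clipping, data-dependent step sizes, or updates that inspect the oracle's output, such as error feedback. The schedules in our upper bounds need $\alpha$ and the bounds $\gamma_k,\nu_k$ in advance.

\end{document}
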